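\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\mean}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cm}{\mathbb{C}_-}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}

\title[Estimators of the Bessel index]{A short proof of asymptotic normality for estimators of the Bessel index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Hufnagel and Woerner on consistency and asymptotic normality of their explicit estimator for the index of a modified Bessel process. The characteristic function of the estimator is a product along the orbit of a contraction of the left half-plane. A second order expansion of this orbit yields the normal limit together with its variance. The proof needs only It\^o's formula and L\'evy's continuity theorem, and it involves no ergodicity, moment estimates or martingale limit theory. We also give a direct proof of the companion theorem for two eigenfunctions.
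\end{abstract}

\maketitle

\section{Introduction}
For a diffusion observed at discrete times, the score function is often replaced by a more tractable martingale. This method was developed by Bibby and S{\o}rensen \cite{BS}, and Kessler and S{\o}rensen \cite{KS} built such martingales from eigenfunctions of the generator. Hufnagel and Woerner \cite{HW} applied it to the index $\vartheta\in\Theta\subset(-\frac12,\infty)$ of the modified Bessel process
\begin{align}\label{eq:sde}
	\left\{
	\begin{array}{ll}
		\diff X_t&=\diff B_t+\left[\left(\vartheta+\frac12\right)\frac{1}{X_t}-\alpha X_t\right]\diff t,\\
		X_0&=x_0>0.
	\end{array}
	\right.
\end{align}
Here $B$ is a Brownian motion, $\alpha>0$ is known, and $X$ is observed at the multiples of a fixed $\Delta>0$. The first eigenfunction gives an explicit estimator. Their main result, \cite[Theorem 3.1]{HW}, states that this estimator is consistent and asymptotically normal, and identifies the variance.

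The purpose of this paper is to prove that result by a single computation. The proof in \cite{HW} starts from ergodicity and the stationary law of two consecutive observations, checks the hypotheses of \cite[Theorem 4.3]{KS}, and evaluates the variance from moments of that law. The quoted theorem rests in turn on the ergodic theorem and the martingale central limit theorem. One may also view the estimator as a conditional least squares estimator for the Cox--Ingersoll--Ross process $X^2$, cf. \cite{OR}, and apply the martingale central limit theorem directly. This still calls for a law of large numbers for the conditional variances and for a Lindeberg condition. We need none of these steps. Instead we write down the characteristic function of the estimator and expand it to second order, as one does for independent summands.

The transform identities we use are known. The one-step transform is that of the noncentral gamma law. The recursion for transforms of weighted sums along such a chain appears in \cite{LS}, see also \cite{DGJ}. For explicit transforms of sums of correlated gamma variables and of squared Gauss--Markov sequences we refer to \cite{KA} and \cite{KLY}. In continuous time, \cite{AFKR} uses the convergence of the corresponding Riccati flow to its equilibrium to obtain large deviations, while the central limit theorem there is proved with martingales. Our argument can be read as an explicit instance of Nagaev's perturbation method \cite{Nagaev}. What makes it short is that, for imaginary arguments, the recursion is a global contraction with an evident approximate fixed point, so that it never has to be solved.

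We also treat the estimator based on two eigenfunctions, \cite[Theorem 4.1]{HW}. There no exact formula is at our disposal. We replace it by an approximate recursion, using the Poisson equation as in \cite{GL} and a perturbed test function as in \cite{PSV}.

Section 2 derives the one-step transform and Section 3 proves the main theorem. Section 4, which is not needed for that proof, deals with two eigenfunctions.

\section{A basic result on the modified Bessel process}
We fix the true value $\vartheta_0$, work under $P_{\vartheta_0}$ with the underlying filtration $(\cF_t)_{t\geq0}$, and put
\begin{align*}
	a:=\vartheta_0+1,\qquad \rho:=e^{-2\alpha\Delta},\qquad Z_t:=\alpha X_t^2,\qquad W_k:=\frac{Z_{k\Delta}}{1-\rho}.
\end{align*}
By It\^o's formula,
\begin{align}\label{eq:cir}
	\diff Z_t=2\alpha(a-Z_t)\diff t+2\sqrt{\alpha Z_t}\diff B_t.
\end{align}
Let $\Cm:=\{u\in\mathbb{C}:\re u\leq0\}$. Powers and logarithms are taken on the principal branch. The following classical formula is all that we use about the process, and we include its verification.

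\begin{lemma}\label{lem:step}
	For $u\in\Cm$ and $k\geq1$,
	\begin{align*}
		\mean\big(e^{uW_k}\,\big|\,\cF_{(k-1)\Delta}\big)=(1-u)^{-a}\exp\Big(\frac{\rho u}{1-u}\,W_{k-1}\Big).
	\end{align*}
\end{lemma}
\begin{proof}
	With $\xi:=u/(1-\rho)$ let
	\begin{align*}
		c(t):=1-(1-e^{-2\alpha t})\xi,\qquad \psi(t):=\frac{e^{-2\alpha t}\xi}{c(t)},\qquad U(t,z):=c(t)^{-a}e^{\psi(t)z}.
	\end{align*}
	Since $\re c\geq1$ and $\re\psi\leq0$, we have $|U|\leq1$ for $t,z\geq0$. From $c'=-2\alpha\psi c$ and $\psi'=2\alpha(\psi^2-\psi)$ we get $\partial_tU=2\alpha\big(z\,\partial_z^2U+(a-z)\,\partial_zU\big)$. By \eqref{eq:cir} and It\^o's formula, $U(k\Delta-t,Z_t)$, $0\leq t\leq k\Delta$, is a bounded local martingale and hence a martingale. Comparing the times $k\Delta$ and $(k-1)\Delta$ gives the claim.
\end{proof}

\section{The estimator based on the first eigenfunction}
The generator of \eqref{eq:sde} has the eigenfunctions
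\begin{align*}
	\phi_j(x,\vartheta)=\sum_{m=0}^j\frac{(-j)_m}{(\vartheta+1)_m\,m!}(\alpha x^2)^m,\qquad j\geq0,
\end{align*}
with eigenvalues $-2\alpha j$, where $(b)_m:=b(b+1)\cdots(b+m-1)$. In terms of
\begin{align*}
	S_n:=\sum_{k=1}^n(W_k-\rho W_{k-1}),
\end{align*}
the estimating function belonging to $\phi_1$ reads
\begin{align*}
	G_n(\vartheta)=\sum_{k=1}^n\big(\phi_1(X_{k\Delta},\vartheta)-\rho\,\phi_1(X_{(k-1)\Delta},\vartheta)\big)=(1-\rho)\Big(n-\frac{S_n}{\vartheta+1}\Big).
\end{align*}
Solving $G_n=0$ leads to the estimator
\begin{align*}
	\widehat\vartheta_n=\frac{S_n}{n}-1=\frac{\alpha\sum_{k=1}^n\big(X_{k\Delta}^2-e^{-2\alpha\Delta}X_{(k-1)\Delta}^2\big)}{n(1-e^{-2\alpha\Delta})}-1.
\end{align*}

\begin{theorem}[{\cite[Theorem 3.1]{HW}}]\label{thm:main}
	Let $\vartheta_0\in\Theta\subset(-\frac12,\infty)$. Under $P_{\vartheta_0}$, as $n\to\infty$,
	\begin{itemize}
		\item[(i)] $\widehat\vartheta_n\to\vartheta_0$ in probability,
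		\item[(ii)] $\sqrt n(\widehat\vartheta_n-\vartheta_0)\to N(0,\sigma^2)$ in distribution, where $\sigma^2:=(\vartheta_0+1)\frac{1+e^{-2\alpha\Delta}}{1-e^{-2\alpha\Delta}}$.
	\end{itemize}
\end{theorem}
\begin{proof}
	Let $s$ be purely imaginary with $|s|\leq1$. The constants in the $O$-terms below do not depend on $s$, $k$ or $n$. Define
	\begin{align*}
		F(u):=(1-\rho)s+\frac{\rho u}{1-u},\qquad u_0:=s,\qquad u_{k+1}:=F(u_k).
	\end{align*}
	On $\Cm$ we have $|1-u|\geq1$. Hence $\frac{u}{1-u}=\frac1{1-u}-1\in\Cm$ and $|F'(u)|=\rho|1-u|^{-2}\leq\rho$, so $F$ maps $\Cm$ into itself and is a contraction with constant $\rho$.

	\textbf{Step 1: The characteristic function.} For $u\in\Cm$, Lemma \ref{lem:step} says that
	\begin{align*}
		\mean\big(e^{uW_k+(1-\rho)sW_{k-1}}\,\big|\,\cF_{(k-1)\Delta}\big)=(1-u)^{-a}e^{F(u)W_{k-1}}.
	\end{align*}
	Since $S_n=W_n+(1-\rho)(W_{n-1}+\dots+W_0)-W_0$, integrating out $W_n,\dots,W_1$ in this order gives
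	\begin{align}\label{eq:product}
		\mean\, e^{sS_n}=e^{(u_n-s)W_0}\prod_{k=0}^{n-1}(1-u_k)^{-a}.
	\end{align}

	\textbf{Step 2: Expansion.} Put $\kappa:=\rho/(1-\rho)$ and $w:=s+\kappa s^2$. Then $w\in\Cm$ because $s^2\leq0$, and $\rho(\kappa+1)=\kappa$ shows that $w$ is almost a fixed point:
	\begin{align*}
		F(w)=(1-\rho)s+\rho\big(s+(\kappa+1)s^2\big)+O(|s|^3)=w+O(|s|^3).
	\end{align*}
	Thus $|u_{k+1}-w|\leq\rho|u_k-w|+O(|s|^3)$. As $|u_0-w|=\kappa|s|^2$, it follows that
	\begin{align*}
		u_k=w+O\big(\rho^k|s|^2+|s|^3\big).
	\end{align*}
	In particular $u_n-s=O(|s|^2)$, and by Taylor's formula
	\begin{align*}
		-\log(1-u_k)=s+\big(\kappa+\tfrac12\big)s^2+O\big(\rho^k|s|^2+|s|^3\big).
	\end{align*}
	We insert this in \eqref{eq:product} and note that $a(2\kappa+1)=\sigma^2$. The result is
	\begin{align}\label{eq:expansion}
		\mean\, e^{s(S_n-na)}=\exp\Big(\tfrac12n\sigma^2s^2+O\big(|s|^2+n|s|^3\big)\Big).
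	\end{align}
	For $s=\ii t/\sqrt n$ with fixed $t\in\mathbb{R}$, the left side is the characteristic function of $\sqrt n(\widehat\vartheta_n-\vartheta_0)$ at $t$, and the right side tends to $e^{-\sigma^2t^2/2}$. L\'evy's continuity theorem gives (ii), and (ii) implies (i).
\end{proof}

We add two comments on the scope of the proof. First, the behaviour of $X$ at the origin plays no role. The scale density of \eqref{eq:sde} is of order $x^{-2\vartheta-1}$ near zero, so the usual ergodicity criterion, which asks for its integral to diverge there, applies only for $\vartheta\geq0$. Our argument covers the reflecting range $-\frac12<\vartheta_0<0$ without change. It even covers all $\vartheta_0>-1$ if $X$ is defined as $\sqrt{Z/\alpha}$ through \eqref{eq:cir}.

Second, the starting point enters only through the first factor in \eqref{eq:product}, and the limit does not depend on it. By conditioning on $X_0$ and dominated convergence, the theorem therefore holds for every initial law, including the stationary one.

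\section{The estimator based on two eigenfunctions}
Let $\beta_1,\beta_2$ be continuously differentiable real functions on an open set which contains $\Theta$ and lies in $(-\frac12,\infty)$. If $\Theta$ is open, this may be $\Theta$ itself. On this set we look for zeros of
\begin{align*}
	H_n(\vartheta):=\sum_{k=1}^n\sum_{j=1}^2\beta_j(\vartheta)\big(\phi_j(X_{k\Delta},\vartheta)-\rho^j\phi_j(X_{(k-1)\Delta},\vartheta)\big).
\end{align*}
Recall that $a=\vartheta_0+1$ and $\rho=e^{-2\alpha\Delta}$.

\begin{theorem}[{\cite[Theorem 4.1]{HW}}]\label{thm:two}
	Let $\vartheta_0\in\Theta$, put
	\begin{align*}
		f:=\beta_1(\vartheta_0)\frac{1-\rho}{a}+\beta_2(\vartheta_0)\frac{1-\rho^2}{a(a+1)},\qquad
		v:=\beta_1^2(\vartheta_0)\frac{1-\rho^2}{a}+\beta_2^2(\vartheta_0)\frac{2(1-\rho^4)}{a(a+1)},
	\end{align*}
	and assume $f\neq0$. Then there are $\widehat\vartheta_{n,2}$ with $P_{\vartheta_0}\big(H_n(\widehat\vartheta_{n,2})=0\big)\to1$ such that, under $P_{\vartheta_0}$,
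	\begin{itemize}
		\item[(i)] $\widehat\vartheta_{n,2}\to\vartheta_0$ in probability,
		\item[(ii)] $\sqrt n(\widehat\vartheta_{n,2}-\vartheta_0)\to N(0,v/f^2)$ in distribution.
	\end{itemize}
\end{theorem}
\begin{proof}
	Write $\phi_j(x,\vartheta_0)=\ell_j(\alpha x^2)$ and $\mu(p):=\Gamma(a)^{-1}\int_0^\infty p(z)z^{a-1}e^{-z}\diff z$. The $\ell_j$ are the Laguerre polynomials of parameter $a-1$, normalised by $\ell_j(0)=1$. Their orthogonality relation and generating function, see \cite[Section 5.1]{Szego}, are
	\begin{align*}
		\mu(\ell_j\ell_m)=\delta_{jm}\frac{j!}{(a)_j},\qquad
		K_r(z):=\frac{e^{-rz/(1-r)}}{(1-r)^{a}}=\sum_{j=0}^\infty\frac{(a)_j}{j!}\ell_j(z)r^j,\quad|r|<1.
	\end{align*}

	\textbf{Step 1: Polynomials of the chain.} By Lemma \ref{lem:step}, $V_k:=Z_{k\Delta}$ is a Markov chain whose transition laws have smooth characteristic functions, and hence moments of all orders. Let $\Pi$ be its transition operator. The lemma with $u=-(1-\rho)r/(1-r)$ gives $\Pi K_r=K_{\rho r}$ for $0\leq r<1$. For $r\leq\frac12$ each $r$-derivative of $K_r(z)$ is bounded by a polynomial in $z\geq0$. We may thus differentiate $j$ times at $r=0$ and obtain $\Pi\ell_j=\rho^j\ell_j$.

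	Every polynomial has the form $p=\mu(p)+\sum_{j\geq1}c_j\ell_j$, and so we have the following properties.
	\begin{itemize}
		\item[(a)] $\Pi p$ is a polynomial, $\mu(\Pi p)=\mu(p)$, and $\mean\,p(V_k)=\Pi^kp(V_0)$ is bounded in $k$.
		\item[(b)] The polynomial $h:=\sum_{j\geq1}c_j\ell_j/(1-\rho^j)$ satisfies $p+\Pi h=\mu(p)+h$.
		\item[(c)] $\frac1n\sum_{k=0}^{n-1}p(V_k)\to\mu(p)$ in probability.
	\end{itemize}
	To see (c), use (b) to write
	\begin{align*}
		\sum_{k=0}^{n-1}\big(p(V_k)-\mu(p)\big)=h(V_0)-h(V_n)+\sum_{k=1}^n\big(h(V_k)-\Pi h(V_{k-1})\big).
	\end{align*}
	The terms of the last sum are orthogonal, so the right side has $L^2$-norm $O(\sqrt n)$ by (a).

	\textbf{Step 2: The limit law of $H_n(\vartheta_0)$.} Now let $p:=\beta_1(\vartheta_0)\ell_1+\beta_2(\vartheta_0)\ell_2$. Then $H_n(\vartheta_0)=\sum_{k=1}^nD_k$ with $D_k:=p(V_k)-\Pi p(V_{k-1})$. Given $\cF_{(k-1)\Delta}$, the variable $D_k$ has mean zero and variance $q(V_{k-1})$, where $q:=\Pi(p^2)-(\Pi p)^2$. By (a) and orthogonality,
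	\begin{align*}
		\mu(q)=\mu(p^2)-\mu\big((\Pi p)^2\big)=\sum_{j=1}^2\beta_j^2(\vartheta_0)(1-\rho^{2j})\frac{j!}{(a)_j}=v.
	\end{align*}
	By (b) there is a polynomial $h$ with $q+\Pi h=v+h$. Fix $t\in\mathbb{R}$, and put $s:=\ii t/\sqrt n$ and $T_k:=1+\frac12s^2h(V_k)$. Taylor's formula yields
	\begin{align*}
		\mean\big(e^{sD_k}T_k\,\big|\,\cF_{(k-1)\Delta}\big)&=1+\tfrac12s^2(q+\Pi h)(V_{k-1})+O(|s|^3)\\
		&=\big(1+\tfrac12vs^2\big)T_{k-1}+O(|s|^3),
	\end{align*}
	where the remainders are measured in $L^1$ and are uniform in $k$ by (a). Since $|e^{sH_{k-1}(\vartheta_0)}|=1$, the numbers $\chi_k:=\mean\big(e^{sH_k(\vartheta_0)}T_k\big)$ satisfy
	\begin{align*}
		\chi_k=\Big(1-\frac{vt^2}{2n}\Big)\chi_{k-1}+O(n^{-3/2}),\qquad\chi_0=1+O(n^{-1}).
	\end{align*}
	Therefore $\mean\,e^{sH_n(\vartheta_0)}=\chi_n+O(n^{-1})\to e^{-vt^2/2}$, that is, $n^{-1/2}H_n(\vartheta_0)\to N(0,v)$ in distribution.

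	\textbf{Step 3: The zero.} We finish with Cram\'er's classical argument, cf. \cite{JS}. The function $H_n/n$ is a linear combination of the averages of $1,V_k,V_k^2,V_{k-1},V_{k-1}^2$ over $1\leq k\leq n$, with deterministic coefficients that are continuously differentiable in $\vartheta$. By (c), $H_n/n\to H$ and $H_n'/n\to H'$ in probability, uniformly near $\vartheta_0$. Here $\mu(z)=a$ and $\mu(z^2)=a(a+1)$ give
	\begin{align*}
		H(\vartheta)=(\vartheta-\vartheta_0)\left[\beta_1(\vartheta)\frac{1-\rho}{\vartheta+1}+\beta_2(\vartheta)\frac{(1-\rho^2)(\vartheta-\vartheta_0+1)}{(\vartheta+1)(\vartheta+2)}\right].
	\end{align*}
	Thus $H(\vartheta_0)=0$ and $H'(\vartheta_0)=f\neq0$. Choose a small compact interval $I$ centred at $\vartheta_0$ on which $H'$ does not vanish. With probability tending to one, $H_n$ is strictly monotone on $I$ and has opposite signs at the endpoints. On this event let $\widehat\vartheta_{n,2}$ be its unique zero in $I$, and otherwise let it be any fixed value. On the same event the mean value theorem gives
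	\begin{align*}
		\sqrt n(\widehat\vartheta_{n,2}-\vartheta_0)=-\frac{n^{-1/2}H_n(\vartheta_0)}{n^{-1}H_n'(\widetilde\vartheta_n)}
	\end{align*}
	with $\widetilde\vartheta_n$ between $\vartheta_0$ and $\widehat\vartheta_{n,2}$. The numerator is tight by Step 2, and the modulus of the denominator exceeds $\frac12\min_I|H'|$ with probability tending to one. This proves (i). Consequently the denominator tends to $f$ in probability, and (ii) follows from Step 2 and Slutsky's lemma.
\end{proof}

The zero in $I$ is unique with probability tending to one, so (ii) holds for every consistent sequence of zeros of $H_n$.

\end{document}
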